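# Short proofs for the representation and decomposition of maximal monotone operators with linear graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a maximal monotone operator on a real Hilbert space whose graph is a linear subspace. We show that the proximal average of the Fitzpatrick function $F_A$ and its transposed conjugate is $2F_A-\langle\cdot,\cdot\rangle$. The Penot–Zălinescu function is the same expression plus the indicator function of the domain of $A$, so the two coincide when that domain is closed. Both formulas follow from one reflection identity.

In $\mathbb R^n$ this gives a short proof of Yao's coincidence theorem and of his explicit formulas. We also give a short proof of his Borwein–Wiersma decomposition theorem for such operators with closed domain.

# Chapter 1. Introduction

This paper concerns two ways of describing a maximal monotone operator $A$ with a linear graph: by an auto-conjugate function, and as a subdifferential plus an antisymmetric operator.

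Two auto-conjugate representations can be built from the function $F_A$ of Fitzpatrick [7]. In 2005, Penot and Zălinescu [9] introduced $h_{F_A}$, which is auto-conjugate under a constraint qualification. In 2007, Bauschke and Wang [2] proposed the proximal average $P(F_A,F_A^{*\intercal})$.

Yao's thesis [13] has three main results about maximal monotone operators $A$ with linear graphs.

1. In Hilbert space, if $\operatorname{dom}A$ is closed, then $A$ is decomposable in the sense of Borwein and Wiersma [6] ([13, Theorem 4.4.1]).
2. If $A$ is a matrix, then $P(F_A,F_A^{*\intercal})$ is given by an explicit formula ([13, Theorem 5.3.1]).
3. In $\mathbb R^n$, $P(F_A,F_A^{*\intercal})=h_{F_A}$, again with an explicit formula ([13, Theorem 7.3.9 and Proposition 7.3.3]).

The third result contains the second and is our principal target. We prove all three.

The proof of the third result in [13] writes $A$ as a matrix plus a normal cone operator and computes $F_A$, $F_A^*$ and $h_{F_A}$ in those terms. A further calculation gives one inequality, and the auto-conjugacy theorems of [2] and [9] turn it into an equality. The shortest earlier argument known to us is that of Bauschke, Wang and Yao [3, Theorem 3.1]. It works in reflexive spaces but treats only continuous single-valued operators, and it also ends by invoking both auto-conjugacy theorems.

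We evaluate the two infima directly. The function $F_A-\langle\cdot,\cdot\rangle$ is homogeneous of degree two and invariant under translations along the graph. It therefore takes the same value at every reflection of a graph point through a given point, and this removes $F_A$ from both minimizations. For every maximal monotone $A$ with a linear graph in Hilbert space, we obtain

$$P(F_A,F_A^{*\intercal})=2F_A-\langle\cdot,\cdot\rangle .$$

The proof of this formula and of the coincidence theorem uses only the Fenchel–Moreau theorem and the projection theorem. It needs no adjoint, generalized inverse, decomposition of $A$ or auto-conjugacy theorem. We have not found the formula stated elsewhere, although for continuous $A$ it can be extracted from the formulas in [3]. The invariance we use is a coordinate-free form of the translation rules in [13, Proposition 2.2.15] and [3, Proposition 2.2].

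Chapter 2 gives the definitions and proves three standard properties of linear graphs. Chapter 3 treats the decomposition. Chapter 4 contains our main result, Theorem 4.2.1, whose proof is independent of Chapter 3, and then derives the explicit formulas. Chapter 5 lists two questions.

Throughout, $X$ is a real Hilbert space and $Z=X\times X$, with $\|(y,y^*)\|^2=\|y\|^2+\|y^*\|^2$. The indicator function of a set $C$ is $\iota_C$. If $C$ is closed and convex, $P_C$ is its projector.

# Chapter 2. Auxiliary results

## 2.1 Definitions

For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z$, put

$$c(z)=\langle x,x^*\rangle,\qquad [z,w]=\langle x,y^*\rangle+\langle y,x^*\rangle .$$

Then

$$c(z\pm w)=c(z)\pm[z,w]+c(w). \tag{2.1}$$

An operator $A\colon X\rightrightarrows X$ with graph $G$ is maximal monotone exactly when

$$G=\{z\in Z\mid c(z-g)\ge0,\ \forall g\in G\}. \tag{2.2}$$

**Definition 2.1.1** For $f\colon Z\to\,]-\infty,+\infty]$, the *transposed conjugate* is $f^{*\intercal}(z)=\sup_{w\in Z}\{[z,w]-f(w)\}$. We call $f$ *auto-conjugate* if $f^{*\intercal}=f$. We call $f$ a *representation* for $A$ if $\operatorname{gra}A=\{z\mid f(z)=c(z)\}$.

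**Definition 2.1.2** Let $A$ be maximal monotone with graph $G$. For $z\in Z$, set

$$\begin{aligned}
F_A(z)&=\sup_{g\in G}\big\{[z,g]-c(g)\big\},\\
P(F_A,F_A^{*\intercal})(z)&=\inf_{w\in Z}\big\{\tfrac12F_A(z+w)+\tfrac12F_A^{*\intercal}(z-w)+\tfrac12\|w\|^2\big\},\\
h_{F_A}(z)&=\inf_{w\in\{0\}\times X}\big\{\tfrac12F_A(z+w)+\tfrac12F_A^{*\intercal}(z-w)\big\}.
\end{aligned}$$

The last two are the functions of [13, Definitions 5.2.7 and 5.2.10], with the two summands of $z$ written as $\frac12(z\pm w)$. They appear in this form in [3].

**Fact 2.1.3 (Fenchel–Moreau)** *If $f\colon Z\to\,]-\infty,+\infty]$ is proper, lower semicontinuous and convex, then $(f^{*\intercal})^{*\intercal}=f$.*

*Proof.* See [14, Theorem 2.3.3]. The pairing $[\cdot,\cdot]$ identifies $Z$ with its dual. ■

## 2.2 Linear graphs

**From now on, $A\colon X\rightrightarrows X$ is maximal monotone, $G=\operatorname{gra}A$ is a linear subspace of $Z$, and $D=\operatorname{dom}A$.** In particular, $c\ge0$ on $G$.

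The next lemma is known. For (i) and (ii), see [4, Propositions 5.5 and 2.4]. Item (iii) is a weak form of Minty's theorem [8]. We include the proofs.

**Lemma 2.2.1** *The following hold.*

(i) *$G$ is closed and $F_A^{*\intercal}=c+\iota_G$.*

(ii) *$A0=D^\perp$.*

(iii) *The subspace $\operatorname{ran}(\operatorname{Id}+A)=\{a+a^*\mid(a,a^*)\in G\}$ is dense in $X$.*

*Proof.* (i): By (2.2), $G$ is closed. On $G$ the quadratic form $c$ is nonnegative, hence convex. Thus Fact 2.1.3 applies to $c+\iota_G$, whose transposed conjugate is $F_A$.

(ii): By (2.2), $u\in A0$ if and only if $\langle a,u\rangle\le\langle a,a^*\rangle$ for all $(a,a^*)\in G$. This holds if $u\perp D$. Conversely, replacing $(a,a^*)$ by $t(a,a^*)$ and letting $t\to0^\pm$ gives $\langle a,u\rangle=0$.

(iii): Let $u\perp\operatorname{ran}(\operatorname{Id}+A)$. For every $(a,a^*)\in G$,

$$\langle u-a,u-a^*\rangle=\|u\|^2+\langle a,a^*\rangle\ge0 .$$

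By (2.2), $(u,u)\in G$. Hence $u\perp 2u$, and so $u=0$. ■

# Chapter 3. The Borwein–Wiersma decomposition

For a continuous linear $T\colon X\to X$, write $T_+=\frac12(T+T^*)$, $T_\circ=\frac12(T-T^*)$ and $q_T(x)=\frac12\langle x,Tx\rangle$.

The operator $T$ below is the one used in [13]. It is the operator part of a linear relation, an idea going back to Arens [1]. Our only change is to describe $T$ by its graph, which gives linearity and continuity at once. A characterization of decomposability without the closedness assumption, based on the Brézis–Browder theorem, is given in [5].

**Theorem 3.1.1** *Suppose that $D$ is closed. Put $Q_Ax=P_{Ax}x$ for $x\in D$, and $T=P_DQ_AP_D$. Then $T$ is linear, continuous and maximal monotone, $f=q_T+\iota_D$ is proper, lower semicontinuous and convex, and*

$$A=\partial f+T_\circ .$$

*Proof.* Let $x\in D$. By Lemma 2.2.1(ii), $Ax$ is a coset of $D^\perp$, so it meets $D$ in exactly one point $p$. Since $x-p\perp D^\perp$, we have $p=Q_Ax$. Consequently,

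$$Ax=Tx+D^\perp\quad(x\in D),\qquad \operatorname{gra}T=\{(x,p)\in X\times D\mid(P_Dx,p)\in G\}. \tag{3.1}$$

The last set is a closed subspace. Hence $T$ is linear, and it is continuous by the closed graph theorem.

Since $\langle x,Tx\rangle=\langle P_Dx,Tx\rangle\ge0$ for all $x\in X$, the operator $T$ is monotone and $f$ has the stated properties. If $\langle x-y,u-Ty\rangle\ge0$ for all $y$, then taking $y=x-tv$ with $v$ arbitrary and $t\downarrow0$ gives $u=Tx$. Thus $T$ is maximal monotone.

For $x,y\in D$ and $u\in X$,

$$f(y)-f(x)-\langle y-x,u\rangle=\langle y-x,T_+x-u\rangle+q_T(y-x).$$

By scaling $y-x$, we see that this is nonnegative for all $y\in D$ exactly when $T_+x-u\perp D$. Therefore

$$\partial f(x)=T_+x+D^\perp\quad(x\in D). \tag{3.2}$$

Adding $T_\circ x$ gives $Ax$, by (3.1). Outside $D$, both $Ax$ and $\partial f(x)$ are empty. ■

# Chapter 4. Auto-conjugates

## 4.1 A reflection identity

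Define $d\colon Z\to[-\infty,+\infty[$ by

$$d(z)=\inf_{g\in G}c(z-g).$$

By (2.1), $F_A=c-d$. Since $G$ is a subspace and $c$ is quadratic,

$$d(tz+g)=t^2d(z)\qquad(z\in Z,\ g\in G,\ t\ne0). \tag{4.1}$$

**Lemma 4.1.1** *For all $z,w\in Z$,*

$$\tfrac12F_A(z+w)+\tfrac12F_A^{*\intercal}(z-w)=2F_A(z)-c(z)+c(w)+\iota_G(z-w).$$

*Proof.* By Lemma 2.2.1(i), both sides are $+\infty$ unless $z-w\in G$. In that case $z+w=2z-(z-w)$, so $d(z+w)=4d(z)$ by (4.1). By (2.1), the left side equals

$$\tfrac12c(z+w)-2d(z)+\tfrac12c(z-w)=c(z)-2d(z)+c(w).$$

Finally, $c-2d=2F_A-c$. ■

## 4.2 The main result

**Theorem 4.2.1** *Let $A$ be a maximal monotone operator with a linear graph on a real Hilbert space. For every $z=(x,x^*)\in Z$, the following hold.*

(i) $P(F_A,F_A^{*\intercal})(z)=2F_A(z)-\langle x,x^*\rangle$.

(ii) $h_{F_A}(z)=2F_A(z)-\langle x,x^*\rangle+\iota_D(x)$.

(iii) *If $x\notin\overline D$, then $F_A(z)=+\infty$.*

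*Hence $P(F_A,F_A^{*\intercal})=h_{F_A}$ whenever $\operatorname{dom}A$ is closed, and in particular whenever $X=\mathbb R^n$.*

*Proof.* (i): For $w=(y,y^*)$ we have $c(w)+\frac12\|w\|^2=\frac12\|y+y^*\|^2$. Thus Lemma 4.1.1 gives

$$P(F_A,F_A^{*\intercal})(z)=2F_A(z)-c(z)+\inf_{(a,a^*)\in G}\tfrac12\|x+x^*-(a+a^*)\|^2 .$$

The infimum is $0$ by Lemma 2.2.1(iii).

(ii): Apply Lemma 4.1.1. The form $c$ vanishes on $\{0\}\times X$, and some $w\in\{0\}\times X$ satisfies $z-w\in G$ exactly when $x\in D$.

(iii): Choose $u\in D^\perp$ with $\langle x,u\rangle>0$. By Lemma 2.2.1(ii), $(0,tu)\in G$ for all $t$. Hence $F_A(z)\ge t\langle x,u\rangle\to+\infty$ as $t\to+\infty$.

If $D$ is closed, then (iii) shows that the term $\iota_D(x)$ in (ii) is redundant. ■

## 4.3 Explicit formulas

Set $q_A(y)=\frac12\langle y,y^*\rangle$ for $(y,y^*)\in G$, and $q_A=+\infty$ outside $D$. By Lemma 2.2.1(ii), the choice of $y^*\in Ay$ does not matter. As usual, $q_A^*(u)=\sup_y\{\langle y,u\rangle-q_A(y)\}$.

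**Corollary 4.3.1** *Let $(x,a^*)\in G$ and $x^*\in X$. Then*

$$P(F_A,F_A^{*\intercal})(x,x^*)=h_{F_A}(x,x^*)=\langle x,x^*\rangle+q_A^*(x^*-a^*).$$

*Proof.* Put $u=x^*-a^*$. By Theorem 4.2.1, both functions equal $c-2d$ at $(x,x^*)$. By (4.1),

$$-2d(x,x^*)=-\tfrac12d(0,2u)=\sup_{(y,y^*)\in G}\big\{\langle y,u\rangle-\tfrac12\langle y,y^*\rangle\big\}=q_A^*(u).\qquad■$$

It remains to put this in the notation of [13]. The adjoint $A^*$ is defined by

$$x^*\in A^*x\iff\langle x^*,a\rangle=\langle x,a^*\rangle\quad\text{for all }(a,a^*)\in G,$$

and $A_+=\frac12A+\frac12A^*$.

**Corollary 4.3.2** *Let $X=\mathbb R^n$ and $(x,x^*)\in Z$. If $x\in D$, choose any $a^*\in Ax$ and put $u=x^*-a^*$. Then*

$$P(F_A,F_A^{*\intercal})(x,x^*)=h_{F_A}(x,x^*)=
\begin{cases}\langle x,x^*\rangle+\frac12\langle u,v\rangle,&\text{if }x\in D\text{ and }u\in A_+v;\\ +\infty,&\text{if }x\notin D\text{ or }u\notin\operatorname{ran}A_+.\end{cases}$$

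*In particular, if $A$ is a monotone matrix and $\dagger$ denotes the Moore–Penrose inverse, the common value is*

$$\iota_{\operatorname{ran}A_+}(x^*-Ax)+\langle x,x^*\rangle+q_{(A_+)^\dagger}(x^*-Ax).$$

*Proof.* The case $x\notin D$ is covered by Theorem 4.2.1. By Corollary 4.3.1, it suffices to compute $q_A^*(u)$.

Take $T$ and $f$ from Theorem 3.1.1. By (3.1), $q_A=f$. Also by (3.1), $y^*\in A^*y$ exactly when $y\in D$ and $y^*\in T^*y+D^\perp$. Hence $A_+=\partial f$, by (3.2).

If $u\in A_+v=\partial f(v)$, then $\langle u,v\rangle=2f(v)$ by (3.2). Thus

$$q_A^*(u)=\langle u,v\rangle-f(v)=\tfrac12\langle u,v\rangle .$$

If $u\notin\operatorname{ran}A_+$, choose $k\perp\operatorname{ran}A_+$ with $\langle k,u\rangle>0$. Since $k\perp A_+0=D^\perp$, we have $k\in D$. Then $k\perp T_+k$, so $f(tk)=0$ for all $t$. Hence $q_A^*(u)\ge t\langle k,u\rangle\to+\infty$.

For a matrix and $u\in\operatorname{ran}A_+$, take $v=(A_+)^\dagger u$. ■

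Corollary 4.3.2 contains [13, Theorem 5.3.1, Proposition 7.3.3 and Theorem 7.3.9].

## 4.4 Complements

Nothing above used auto-conjugacy. It can also be read off from (4.1), without appeal to [2] or [9].

**Proposition 4.4.1** *The function $R=2F_A-c$ is an auto-conjugate representation for $A$.*

*Proof.* We have $d=0$ on $G$, and $d<0$ outside $G$ by (2.2). Thus $R=c-2d$ is a representation for $A$.

Let $z,w\in Z$. For $g\in G$, (2.1) gives

$$2d(z)+2d(w)\le2c(z-g)+2c(w-g)=c(z+w-2g)+c(z-w).$$

Taking the infimum over $g$ and using $d(z+w)\le0$, we get $2d(z)+2d(w)\le c(z-w)$. By (2.1), this says that $R(z)+R(w)\ge[z,w]$. Hence $R^{*\intercal}\le R$.

For the reverse inequality, note that $R=c$ on $G$, so $R^{*\intercal}\ge F_A$. This settles the case $d(z)=-\infty$. If $d(z)$ is finite, take $w=g-z$ with $g\in G$. By (2.1) and (4.1),

$$[z,w]-R(w)=c(z)-c(2z-g)+2d(z).$$

The supremum over $g$ is $c(z)-4d(z)+2d(z)=R(z)$. ■

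The closedness assumption in the last sentence of Theorem 4.2.1 cannot be dropped, as the following example from [3, Example 6.5] shows.

**Example 4.4.2** Let $X=\ell^2$, and let $A$ be the inverse of the continuous monotone operator $(\xi_k)\mapsto(\xi_k/k)$. Put $x=(k^{-4/3})_{k\ge1}$. Then $x\notin D$, so $h_{F_A}(x,0)=+\infty$. On the other hand,

$$F_A(x,0)=\sup_{y\in D}\sum_k k\,y_k(x_k-y_k)\le\tfrac14\sum_k k^{-5/3}<+\infty ,$$

so $P(F_A,F_A^{*\intercal})(x,0)$ is finite.

**Remark 4.4.3** Theorem 4.2.1 and Corollary 4.3.1 remain true in a reflexive real Banach space, with $Z=X\times X^*$ and $D^\perp$ the annihilator of $D$. The vector $u$ in part (iii) of the theorem then comes from the Hahn–Banach theorem. The only other change is that Lemma 2.2.1(iii) must be replaced.

For this we use Simons's form of Rockafellar's surjectivity theorem (see [11]): if $A$ is maximal monotone on a reflexive space and $J$ is the duality map, then $\operatorname{gra}A+\operatorname{gra}(-J)=X\times X^*$. The function $c+\frac12\|\cdot\|^2$ is nonnegative and vanishes on $\operatorname{gra}(-J)$, so its infimum over $z-G$ is again $0$. This recovers the coincidence of the two functions in [3, Theorem 3.1].

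Working with the form $c$ on the product space, and with the function $c+\frac12\|\cdot\|^2$, follows Simons [10]; see also Voisei and Zălinescu [12].

# Chapter 5. Future work

- Determine the proximal average for linear graphs in nonreflexive spaces, where the surjectivity theorem of Remark 4.4.3 is unavailable.
- Find a substitute for Lemma 4.1.1 for nonlinear operators. A test case is $\partial(-\ln)$, for which [13, Chapter 6] shows that the two representations differ but gives no formula for the proximal average.

# Bibliography

Statement numbers in [3] and [4] refer to the arXiv versions.

[1] R. Arens, "Operational calculus of linear relations," *Pacific Journal of Mathematics*, vol. 11, pp. 9–23, 1961.

[2] H. H. Bauschke and X. Wang, "The kernel average for two convex functions and its application to the extension and representation of monotone operators," *Transactions of the American Mathematical Society*, vol. 361, pp. 5947–5965, 2009.

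[3] H. H. Bauschke, X. Wang, and L. Yao, "Autoconjugate representers for linear monotone operators," *Mathematical Programming (Series B)*, vol. 123, pp. 5–24, 2010; arXiv:0802.1375.

[4] H. H. Bauschke, X. Wang, and L. Yao, "Monotone linear relations: maximality and Fitzpatrick functions," *Journal of Convex Analysis*, vol. 16, pp. 673–686, 2009; arXiv:0805.4256.

[5] H. H. Bauschke, X. Wang, and L. Yao, "On Borwein–Wiersma decompositions of monotone linear relations," *SIAM Journal on Optimization*, vol. 20, pp. 2636–2652, 2010; arXiv:0912.2772.

[6] J. M. Borwein and H. Wiersma, "Asplund decomposition of monotone operators," *SIAM Journal on Optimization*, vol. 18, pp. 946–960, 2007.

[7] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, pp. 59–65, 1988.

[8] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

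[9] J.-P. Penot and C. Zălinescu, "Some problems about the representation of monotone operators by convex functions," *ANZIAM Journal*, vol. 47, pp. 1–20, 2005.

[10] S. Simons, "Linear $L$-positive sets and their polar subspaces," arXiv:1112.0280, 2011.

[11] S. Simons and C. Zălinescu, "A new proof for Rockafellar's characterization of maximal monotone operators," *Proceedings of the American Mathematical Society*, vol. 132, pp. 2969–2972, 2004.

[12] M. D. Voisei and C. Zălinescu, "Linear monotone subspaces of locally convex spaces," arXiv:0809.5287, 2008.

[13] L. Yao, "Decompositions and representations of monotone operators with linear graphs," M.Sc. thesis, University of British Columbia Okanagan, 2007.

[14] C. Zălinescu, "Convex Analysis in General Vector Spaces," World Scientific, 2002.
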